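\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}

\title{End-to-End EEE Coalescing: Asymptotic Energy--Delay Limits for
  Networks with Markovian Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An Energy Efficient Ethernet (EEE) link saves energy by holding
  frames while it sleeps. This paper determines how much delay that
  must cost in a network. We consider arbitrary topologies with
  Poisson arrivals of known rates, fixed-size frames and Markovian
  routing, where each link may spend at most a fraction $\eps$ of its
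  time in transitions or awake and idle. As $\eps\to0$ with the network
  fixed, the least mean end-to-end delay over all causal controllers
  is $(\Gamma+o(1))\Delta/\eps$, where $\Delta$ is the total transition
  time and $\Gamma$ is the value of a periodic fluid problem. Links
  that observe only their own buffers and a common clock can approach
  this limit. Up to a factor that depends only on the smallest link
  utilization, $\Gamma$ is the sum of a single-link term and the total
  oversubscription of the network, whatever the number of hops. It
  equals the single-link term if and only if no link is
  oversubscribed. In that case, to first order, a whole route costs on
  average what its last link would cost in isolation. In contrast, on
  uniformly loaded $n$-stage butterflies, all per-link coalescers that
  reach a steady state lose a factor at least linear in $n$, and our
  bound on this factor tends to $n$ as the switch radix grows.
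\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{E}{nergy} Efficient Ethernet (EEE) lets a link rest in a
low power idle (LPI) mode between transmissions~\cite{std}. Entering
and leaving this mode takes a total time $\Delta$ at about full power.
To bring its consumption close to that of an ideal link, which is
powered only while it transmits, a link must wake up rarely and send
its frames in long bursts. This is \emph{frame
  coalescing}~\cite{road}, and its price is delay.

For one link the price is well understood. Herrería-Alonso \emph{et
  al.}~\cite{source} studied the least energy compatible with a target
mean delay, and compared it with coalescers that wake up on a timer or
on a queue threshold. For large targets, both need a mean delay of
about $(1-\rho)\Delta/(2\eps)$ to keep the wasted fraction of time down
to $\eps$ at utilization $\rho$. Those authors recommend the timer,
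and conclude that more elaborate techniques have little to offer in
this regime. Frames, however, cross several links, and a delay target
concerns the whole route. Must the price be paid again at every hop?

We answer this question for networks of any topology with Poisson
arrivals of known rates, fixed-size frames and Markovian routing. All
links have the same budget $\eps$, and all results are asymptotic as
$\eps\to0$ with the network fixed.

First, we show that the optimal mean end-to-end delay is
$(\Gamma+o(1))\Delta/\eps$, where $\Gamma$ is the optimal cost of a
deterministic scheduling problem (Theorem~\ref{th:limit}). The lower
bound covers centralized controllers. The matching technique, which we
call \emph{clocked coalescing}, needs only a common clock and the local
buffer occupancy.

Second, we evaluate $\Gamma$ (Theorem~\ref{th:gamma}). Call a link
\emph{oversubscribed} if its input would exceed its capacity were all
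the links that feed it transmitting at once. Let $\Omega$ be the sum of
these excesses per unit of offered traffic. Let $\bar\rho$ be the mean
utilization of the last link of a route, and put
$\Gamma_0=(1-\bar\rho)/2$. If $\rho_{\min}$ is the smallest
utilization, then
\begin{equation}
  \label{eq:law}
  \frac{\rho_{\min}^2}{3}\,(\Gamma_0+\Omega)\le\Gamma\le\Gamma_0+\Omega ,
\end{equation}
and $\Gamma=\Gamma_0$ exactly when $\Omega=0$. Thus, for utilizations
bounded away from zero, oversubscription alone decides whether the
delay must accumulate. For instance, a network with equal utilizations
has the same first-order tradeoff as one of its links, however long
its routes are and even if they contain cycles. On trees with a single
link speed we also get $\Gamma\le7/2$ for all depths and loads.

Third, we show that the single-link recommendation does not extend to
networks (Theorem~\ref{th:unsync}). A uniformly loaded butterfly with
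$n$ stages has $\Omega=0$. Yet every coalescer that acts on local
arrivals and reaches a steady state pays a fixed fraction of the
single-link delay at each stage. This fraction tends to one for large
switches.

Section~\ref{sec:related} discusses earlier work and
Sect.~\ref{sec:model} sets up the model. The limit is stated in
Sect.~\ref{sec:schedules}. Section~\ref{sec:clocked} analyzes clocked
coalescing, and Sect.~\ref{sec:bound} proves the matching lower bound.
In Sect.~\ref{sec:eval} we evaluate the limit and compare it with
per-link coalescing. Design guidelines and conclusions follow in
Sect.~\ref{sec:recommend} and~\ref{sec:conclusions}.

\section{Related Work}
\label{sec:related}

\subsection{EEE Coalescing}

The optimal switching of a single server goes back at least to
Heyman~\cite{heyman}. For an EEE link, \cite{gig1} gives energy and
delay formulas for time-based and size-based coalescing, and
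\cite{source} derives adaptive algorithms and an energy bound from
them. Networks of EEE links are studied in~\cite{networks}, for
aggregation and tandem topologies in which a link wakes up on its first
frame. That paper leaves the case of coalescing as future work.

\subsection{Coordinated Sleeping}

The idea of coordinating sleep periods is not new. Nedevschi \emph{et
  al.}~\cite{nedevschi} form bursts at the network ingress and
evaluate the savings by simulation. In duty-cycled wireless networks,
suitably phased wake-ups keep the sleep latency from accumulating on
several regular topologies~\cite{lu,guha}. In the aggregation model
of~\cite{aggregation}, nested periodic services are within a constant
factor of optimal for arbitrary resource sets. Service there is
instantaneous and has no capacity limit, so oversubscription cannot
arise.

The closest work is that of Andrews \emph{et al.}~\cite{andrews} on
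periodic schedules for a given traffic matrix. They obtain
near-minimum delay with minimum active time on a line, and logarithmic
approximations on general graphs when the routes may be chosen. For
given routes they offer two schedules. One keeps each link active in
proportion to its own load. The other has a much smaller delay, but
keeps links active in proportion to the largest load in the network.
In our model, \eqref{eq:law} decides when both advantages can be had
together. It does so for random traffic and against all causal
controllers, with the exact constant when $\Omega=0$.

We also borrow several tools. Periodic on--off fluid networks are used
to model fixed-time traffic signals~\cite{signals}. Tracking a fluid
trajectory with periodic reviews and safety stocks is a standard method
in network control~\cite{maglaras}. Here it is not sufficient by
itself, because even a constant number of idle slots per period changes
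the leading term. Finally, identity~\eqref{eq:work} below is a fluid
form of work decomposition~\cite{boxma}.

\section{Energy Consumption and Delay Models}
\label{sec:model}

The network has $m$ unidirectional links with unlimited buffers,
initially empty. Link $e$ transmits a frame in time $1/\mu_e$. External
frames reach the links as independent Poisson processes of rates
$a_e\ge0$. When a frame completes transmission on link $j$, it joins
link $e$ with probability $p_{je}$ or leaves with probability
$d_j=1-\sum_e p_{je}$, independently of the past. Propagation times are
neglected.

We assume that $P=(p_{je})$ has spectral radius less than one, and put
$G=(I-P)^{-1}$. The link flows are $\lambda=G\tr a$, and we assume
$0<\rho_e=\lambda_e/\mu_e<1$ for all $e$. Let $\Lambda=\sum_e a_e$.
Since $Gd=\mathbf 1$, we have $\sum_e\lambda_ed_e=\Lambda$. The mean
number of hops and the mean utilization of the last hop are
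\begin{equation}
  H=\frac1\Lambda\sum_e\lambda_e,\qquad
  \bar\rho=\frac1\Lambda\sum_e\lambda_ed_e\rho_e .
\end{equation}

A link is either active (transmitting or idle), in the LPI mode, or in
an uninterruptible transition. The transition to LPI lasts
$T_{\mathrm s}$, the transition back lasts $T_{\mathrm w}$, and
$\Delta=T_{\mathrm s}+T_{\mathrm w}>0$. Transmissions are not
interrupted either. A \emph{controller} decides when transmissions and
transitions start. It may use the past of the entire network and
independent randomness, and it may put a link to sleep with frames in
its buffer.

\subsection{Energy Consumption}

As in~\cite{source}, a link draws a fraction $\varphi_{\mathrm{off}}$
of full power in the LPI mode and full power otherwise. The
\emph{overhead} $O_e(T)$ is the time in $[0,T]$ that link $e$ spends in
transitions or active and idle. Put
$\eps_e=\limsup_{T}\E O_e(T)/T$. A link that carries all its traffic
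has normalized consumption
\begin{equation}
  \label{eq:energy}
  \varphi_e=\varphi_{\mathrm{off}}+(1-\varphi_{\mathrm{off}})(\rho_e+\eps_e),
\end{equation}
in which only $\eps_e$ depends on the controller. We say that a
controller \emph{meets the budget} $\eps$ if $\eps_e\le\eps$ for every
$e$. Throughout,
\begin{equation}
  L=\Delta/\eps ,
\end{equation}
so the budget pays for one wake-up per link every $L$ time units.

\subsection{Average End-to-End Delay}

Let $Q_e(t)$ be the number of frames at link $e$, including any frame
in transmission, and let $|Q|=\sum_eQ_e$. In accordance with Little's
law, we define the mean end-to-end delay as
\begin{equation}
  D=\limsup_{T\to\infty}\frac1{\Lambda T}\,\E\int_0^T|Q(t)|\dd t .
\end{equation}
Let $D^*(\eps)$ be its infimum over the controllers that meet the
budget $\eps$. If $D$ is finite then $\E|Q(t)|=o(t)$, because the
backlog can only fall at a bounded rate. Link $e$ then transmits during
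a mean fraction $\rho_e$ of the time.

If $S_e(s,t)$ counts the transmissions completed by link $e$ in
$(s,t]$, then
\begin{multline}
  \label{eq:balance}
  Q_e(t)-Q_e(s)=a_e(t-s)+\sum_jp_{je}S_j(s,t)\\
  -S_e(s,t)+M_e(t)-M_e(s).
\end{multline}
Here the martingale $M_e$ is a compensated Poisson process plus a sum
of centered routing indicators. Let $M^*(s,h)$ be the largest
oscillation of any $M_e$ on $[s,s+h]$. For $h\ge2$ this interval
contains $O(h)$ routing decisions. Doob's inequality and the maximal
Chernoff and Azuma--Hoeffding bounds therefore give, conditionally on
the history up to $s$,
\begin{equation}
  \label{eq:noise}
  \begin{gathered}
    \E M^*(s,h)^2\le Ch,\\
    \Pr\bigl(M^*(s,h)>C\sqrt{h\log h}\bigr)\le h^{-3}.
  \end{gathered}
\end{equation}
Constants written $C$ or $O(\cdot)$ may depend on the network and on
$\Delta$, and in Sect.~\ref{sec:clocked} on the chosen schedule. They
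never depend on $L$ or on the controller.

\section{Periodic Schedules}
\label{sec:schedules}

When $L$ is large, bursts contain many frames, and it is natural to
measure both time and backlog in units of $L$. If $x\in\{0,1\}^m$
indicates the transmitting links, buffer $e$ has drift
\begin{equation}
  F_e(x)=a_e+\sum_jp_{je}\mu_jx_j-\mu_ex_e .
\end{equation}
The map $F$ is an affine bijection of $\mathbb R^m$, and it vanishes at
the vector of utilizations.

A \emph{window} of a $\{0,1\}$-valued step function is a maximal
interval on which it equals one, and a \emph{gap} is a maximal interval
on which it equals zero. A \emph{schedule} consists of a period
$\theta>0$, a $\theta$-periodic step function $x(t)\in\{0,1\}^m$ and a
continuous $\theta$-periodic function $q(t)\ge0$ such that
\begin{equation}
  \label{eq:fluid}
  q'(t)=F(x(t)),
\end{equation}
and each $x_e$ has at most $\theta$ windows per period. We write
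$\av{\cdot}$ for the average over a period. Averaging~\eqref{eq:fluid}
gives $\av{x_e}=\rho_e$, so in particular $\theta\ge1$. The \emph{cost}
of the schedule is $\av{|q|}/\Lambda$, and $\Gamma$ is the infimum of
the costs of all schedules. We show in Sect.~\ref{sec:eval} that
$0<\Gamma<\infty$.

\begin{theorem}
  \label{th:limit}
  For every network as in Sect.~\ref{sec:model},
  \begin{equation}
    D^*(\eps)=(\Gamma+o(1))\,\Delta/\eps\qquad\text{as }\eps\to0 .
  \end{equation}
\end{theorem}

Equivalently, the least budget compatible with a target mean delay
$\tau$ is $(\Gamma+o(1))\Delta/\tau$ as $\tau\to\infty$, and
\eqref{eq:energy} converts it into energy. The theorem follows from
Propositions~\ref{prop:upper} and~\ref{prop:lower}.

\section{Clocked Coalescing}
\label{sec:clocked}

A link cannot simply repeat the windows of a schedule. Windows of the
nominal length leave it critically loaded, and longer ones spend the
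budget on idle time. We use one local binary decision per period to
keep each buffer slightly above its fluid level.

Fix a schedule $(\theta,x,q)$, shifted so that no link switches at time
$0$. Stretch it by the factor $\ell=L+1$, and call each period of
length $\theta\ell$ a \emph{round}. Let $u=G\tr\mathbf 1$ and
$v=G\mathbf 1$, so that
\begin{equation}
  \label{eq:uv}
  u_e=1+\sum_jp_{je}u_j,\qquad v_j=1+\sum_ep_{je}v_e .
\end{equation}
Put $b=C_0\sqrt{\ell\log\ell}$, with $C_0$ a large constant, and
$B=2b\max_eu_e$. The surplus of buffer $e$ is
\begin{equation}
  Y_e(t)=Q_e(t)-\ell q_e(t/\ell).
\end{equation}
Each link $e$ designates one of its switching instants in the round
and operates as follows.
\begin{enumerate}
\item At the start of a round it reads $Y_e$. It moves the designated
  instant by $u_eb/\mu_e$, so as to lengthen the adjacent window if
  $Y_e\ge2B$ and to shorten it otherwise.
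\item It divides time into slots of length $1/\mu_e$, and is active in
  the slots that begin inside its windows. If the buffer holds a frame
  when such a slot begins, the frame is sent. Otherwise the slot is
  \emph{empty}.
\item It sleeps between windows, and starts waking up
  $T_{\mathrm w}$ before its next active slot.
\end{enumerate}
Since $b=o(\ell)$, for large $L$ the windows keep their order, the gaps
leave room for the transitions, and each decision is taken in time.

\begin{proposition}
  \label{prop:upper}
  If the schedule has cost $\gamma$, then for all large $L$ clocked
  coalescing meets the budget $\Delta/L$ and has
  \begin{equation}
    D\le\gamma L+O\bigl(\sqrt{L\log L}\bigr).
  \end{equation}
\end{proposition}

The rest of this section is the proof. Consider a subinterval $[s,t)$
of a round. Let $I_e$ be the number of empty slots of link $e$ that
begin in it. Let $Z_e$ be $\mu_e$ times the signed window time added to
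it by step~1. Then $|Z_e|\le u_eb$, with equality over the whole round,
and
\[
  S_e(s,t)=\mu_e\int_s^tx_e(\sigma/\ell)\dd\sigma+Z_e-I_e+O(1).
\]
Subtracting the stretched fluid equation from~\eqref{eq:balance} gives
\begin{equation}
  \label{eq:surplus}
  Y_e(t)-Y_e(s)=A_e+I_e-\sum_jp_{je}I_j+N_e ,
\end{equation}
where $A_e=\sum_jp_{je}Z_j-Z_e$. The error satisfies $|N_e|\le N$, where
$N$ is a constant plus the value of $M^*$ over the round.
By~\eqref{eq:noise}, if $C_0$ and $L$ are large then, conditionally on
the history before the round,
\begin{equation}
  \label{eq:N}
  \E N^2\le b^2/4,\qquad \Pr(N>b/2)\le\ell^{-3}.
\end{equation}
By~\eqref{eq:uv}, $|A_e|\le(2u_e-1)b\le B-b$ on every subinterval. Over
the whole round, and whatever the other links decide,
\begin{equation}
  \label{eq:sign}
  \begin{aligned}
    A_e&\le-b &&\text{if $e$ lengthens its window,}\\
    A_e&\ge b &&\text{if $e$ shortens it.}
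  \end{aligned}
\end{equation}
Below, $Y_e$ and $\widetilde Y_e$ are the surpluses at the start and at
the end of the round, and a tilde has the same meaning for other
quantities.

\subsection{Average End-to-End Delay}

Suppose that link $e$ has an empty slot in the round before time $t$.
When the last such slot begins, the buffer is empty and the surplus is
at most zero. Applying~\eqref{eq:surplus} from that instant gives
\begin{equation}
  \label{eq:after-empty}
  Y_e(t)\le B-b+1+N .
\end{equation}
If there is no such slot, then $Y_e(t)\le Y_e+A_e+N$. Together
with~\eqref{eq:sign}, these two cases show that
\[
  \widetilde Y_e\le\max\{Y_e,3B\}-b+N .
\]
Hence $W=(Y_e-3B)^+$ satisfies $\widetilde W\le(W+N-b)^+$. Squaring and
using~\eqref{eq:N}, we get
\[
  \E\widetilde W^2\le\E W^2-b\,\E W+2b^2 .
\]
Summing over rounds shows that the long-run average of $\E W$ is at
most $2b$. The same two cases give $Y_e(t)\le W+4B+N$ throughout the
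round. Therefore $D\le\gamma\ell+O(b)$, which is the delay bound.

\subsection{Energy Consumption}

An empty slot deprives downstream links of frames and may cause further
empty slots, possibly around a cycle. To control this cascade, we weight
the deficit of each buffer by the mean number of hops that remain from
it:
\[
  z_e=(B-Y_e)^+,\qquad V=\sum_ev_ez_e .
\]
We claim that in a round with $N\le b/2$, with $I_e$ counted over the
whole round,
\begin{equation}
  \label{eq:deficit}
  \tilde z_e\le z_e+\sum_jp_{je}I_j-I_e .
\end{equation}
If link $e$ shortens its window, then $A_e+N_e\ge0$. If it lengthens
it, then $Y_e\ge2B$ and $A_e+N_e\ge-B$. In both cases
$Y_e+A_e+N_e\ge B-z_e$. By~\eqref{eq:surplus}, $B-\widetilde Y_e$ is
thus at most the right side of~\eqref{eq:deficit}. If $I_e=0$, that
side is nonnegative and the claim follows. If $I_e>0$,
then~\eqref{eq:after-empty} gives $\widetilde Y_e\le B$, so
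$\tilde z_e=B-\widetilde Y_e$ and the claim follows again.

Multiplying~\eqref{eq:deficit} by $v_e$, summing and
using~\eqref{eq:uv}, we obtain
\begin{equation}
  \label{eq:potential}
  \widetilde V\le V-\sum_eI_e .
\end{equation}
In every round, both $V$ and $\sum_eI_e$ lie between $0$ and $C\ell$.
Since~\eqref{eq:potential} fails with probability at most $\ell^{-3}$,
the long-run mean number of empty slots per round is $O(\ell^{-2})$.
Each link also sleeps at most $\theta$ times per round. Consequently,
\[
  \eps_e\le\frac{\Delta}{L+1}+O(L^{-3})\le\frac\Delta L
\]
for large $L$. This proves Proposition~\ref{prop:upper}.

\section{Lower Bound for the Delay Given an Energy Budget}
\label{sec:bound}

We now show that no controller improves on periodic schedules to first
order. The proof cuts typical pieces out of its sample paths and
assembles them into a schedule.

Fix an integer $K\ge1$ and a controller that meets the budget
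$\Delta/L$, with $L\ge2$. Choose $s$ uniformly in $[0,T]$,
independently of the network, and call $[s,s+KL]$ a \emph{block}. For
$0\le t\le K$, let $\hat x_e(t)$ indicate that link $e$ is active at
time $s+Lt$, and let $\nu_e$ be the number of windows of $\hat x_e$.
Put
\begin{align*}
  \hat q(t)&=Q(s)/L+\int_0^tF(\hat x(\sigma))\dd\sigma,\\
  \xi&=\max_e\sup_{0\le t\le K}\bigl|\hat q_e(t)-Q_e(s+Lt)/L\bigr| .
\end{align*}

\begin{lemma}
  \label{lem:block}
  We have $\limsup_T\E\nu_e\le K+1$ and
  $\limsup_T\E\xi\le CK/\sqrt L$.
\end{lemma}

\begin{IEEEproof}
  The mean overhead of link $e$ in the block is at most
  $KL\,\E O_e(T+KL)/T\le K\Delta+o(1)$. Consecutive windows are
  separated by transitions of total length $\Delta$, which gives the
  first bound. On any subinterval of the block, $S_e$ differs from
  $\mu_e$ times the active time by at most one plus $\mu_e$ times the
  overhead. By~\eqref{eq:balance} and~\eqref{eq:noise}, it follows that
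  $\limsup_TL\,\E\xi\le C(K+\sqrt{KL})$.
\end{IEEEproof}

\begin{lemma}
  \label{lem:connect}
  For $0<\eta<R$ there is a constant $c$ with the following property.
  Any point of $[\eta,R]^m$ can be joined to any other by a nonnegative
  solution of~\eqref{eq:fluid} with at most $c$ windows per link and
  $\int|q|\le c$.
\end{lemma}

\begin{IEEEproof}
  Let the points be $q^0$ and $q^1$. The map $F$ is an affine bijection
  that vanishes at an interior point of $[0,1]^m$. So there is an $h$,
  depending only on $R$ and the network, such that
  $F(f)=(q^1-q^0)/h$ for some $f\in(0,1)^m$. Split $[0,h]$ into $n$
  equal parts, and turn link $e$ on for the first fraction $f_e$ of
  each. The solution starting at $q^0$ meets the straight path to $q^1$
  at the end of every part, and stays within $Ch/n$ of it in between.
  It suffices to take $n=\lceil Ch/\eta\rceil$.
\end{IEEEproof}

\begin{proposition}
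  \label{prop:lower}
  $\liminf_{L\to\infty}D^*(\Delta/L)/L\ge\Gamma$.
\end{proposition}

\begin{IEEEproof}
  Suppose that, for arbitrarily large $L$, some controller meets the
  budget $\Delta/L$ with $D\le\gamma L$. We show that
  $\Gamma\le\gamma$. Fix $\eta\in(0,1)$ and $K$, and put
  $R=4\Lambda\gamma/\eta$. Call a block \emph{good} if $\xi\le\eta$ and
  $|Q|\le RL$ at both of its ends. By Lemma~\ref{lem:block} and
  Markov's inequality, a block is good with probability at least
  $1-\eta$ if first $L$ and then $T$ are taken large.

  On a good block, $q=\hat q+2\eta\mathbf 1$ solves~\eqref{eq:fluid}
  and satisfies
  \[
    \eta\le q_e(t)\le Q_e(s+Lt)/L+3\eta .
  \]
  Its endpoints lie in $[\eta,R+3]^m$. Draw independent blocks from the
  law conditioned on being good. By the law of large numbers, some
  finite sample has, on average per block, at most $(K+2)/(1-\eta)$
  windows on each link and
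  \[
    \int_0^K|q|\le K\,\frac{\Lambda\gamma+4m\eta}{1-\eta}.
  \]
  Join the sampled trajectories into a closed loop with
  Lemma~\ref{lem:connect}, whose constant $c$ does not depend on $K$ or
  $L$. The result is a nonnegative periodic solution
  of~\eqref{eq:fluid} in which each link has at most
  \[
    \alpha=\frac{K+2}{K(1-\eta)}+\frac cK
  \]
  windows per unit time. Replacing it by $x(t/\alpha)$ and
  $\alpha q(t/\alpha)$ yields a schedule. Hence
  \[
    \Lambda\Gamma\le\alpha\left(\frac{\Lambda\gamma+4m\eta}{1-\eta}
      +\frac cK\right).
  \]
  Let $K\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\section{Evaluation}
\label{sec:eval}

The drift of buffer $e$ when all links transmit is
\begin{equation}
  \omega_e=a_e+\sum_jp_{je}\mu_j-\mu_e .
\end{equation}
Link $e$ is \emph{oversubscribed} if $\omega_e>0$. Define
\begin{equation}
  \Omega=\frac1\Lambda\sum_e\omega_e^+,\qquad
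  \Gamma_0=\frac{1-\bar\rho}{2},
\end{equation}
and let $\rho_{\min}$ and $\rho_{\max}$ be the extreme utilizations.

\begin{theorem}
  \label{th:gamma}
  The following hold for every network as in Sect.~\ref{sec:model}.
  \begin{enumerate}
  \item[(a)] $\Gamma\ge\max\{\Gamma_0,\ \rho_{\min}^2\Omega/2\}$.
  \item[(b)] $\Gamma\le\Gamma_0+\min\{\rho_{\max}\Omega,\ H\}$.
  \item[(c)] $\Gamma=\Gamma_0$ if and only if $\Omega=0$.
  \item[(d)] If the links are directed edges of a tree, all have the
    same speed, and frames follow paths that never turn back along an
    edge, then $\Gamma\le7/2$.
  \end{enumerate}
\end{theorem}

Parts (a) and (b) imply~\eqref{eq:law}. The condition $\Omega=0$ holds
whenever utilization never increases along a route, since then
$\sum_jp_{je}\mu_j\le(\lambda_e-a_e)/\rho_e$. It also holds, for any
input loads, in multistage fabrics of equal-speed links that are fed at
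the first stage and built from square switches that split traffic
evenly.

Linear growth with the hop count does occur, even with equal speeds.
Let a link of utilization $\rho$ split its traffic evenly between two
links that merge again into one, and repeat this pattern $n$ times.
Then $H=2n+1$, $\Omega=n/\rho$ and $\rho_{\min}=\rho/2$, so
$\Gamma\ge n\rho/8$.

\subsection{Bounds for Arbitrary Networks}

To prove (a), take any schedule and let $w=G\tr q$. Thus $w_e$ is the
number of transmissions that the present backlog still requires from
link $e$. From~\eqref{eq:fluid} and $Gd=\mathbf 1$,
\begin{equation}
  \label{eq:w}
  w_e'=\lambda_e-\mu_ex_e,\qquad |q|=\sum_ed_ew_e .
\end{equation}
Periodicity gives $\av{w_ew_e'}=0$, that is,
$\av{w_ex_e}=\rho_e\av{w_e}$. Let the gaps of $x_e$ in one period start
at times $t_i$ and have lengths $g_i$. Integrating $w_e$ over them, we
obtain
\begin{equation}
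  \label{eq:work}
  (1-\rho_e)\av{w_e}=\frac1\theta\sum_i
  \Bigl(w_e(t_i)g_i+\frac{\lambda_eg_i^2}{2}\Bigr).
\end{equation}
There are at most $\theta$ gaps, and their total length is
$(1-\rho_e)\theta$. So $\sum_ig_i^2\ge(1-\rho_e)^2\theta$, and
\begin{equation}
  \label{eq:wbound}
  \av{w_e}\ge\lambda_e(1-\rho_e)/2 .
\end{equation}
With~\eqref{eq:w}, this gives $\Gamma\ge\Gamma_0$.

The second lower bound comes from the links with $\omega_e<0$. During a
window of such a link, $q_e$ falls at rate at least
$\omega_e^-=-\omega_e$, whatever its neighbors do. Since $q_e\ge0$ at
the end, a window of length $g$ contributes at least $\omega_e^-g^2/2$
to $\int q_e$. There are at most $\theta$ windows, of total length
$\rho_e\theta$, so
\begin{equation}
  \label{eq:under}
  \av{q_e}\ge\omega_e^-\rho_e^2/2 .
\end{equation}
Moreover, oversubscription at some links forces spare capacity at
others, because
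\[
  \sum_e\omega_e=\Lambda-\sum_jd_j\mu_j\le\Lambda-\sum_jd_j\lambda_j=0 .
\]
Thus $\sum_e\omega_e^-\ge\Lambda\Omega$, and summing~\eqref{eq:under}
completes the proof of (a).

To prove (b), take $\theta=1$ and let all windows end together, with
$x_e=1$ on $[1-\rho_e,1)$. Let $y(t)=\int_0^tF(x)$, which vanishes at
integer times. The function $(G\tr y)_e$ rises linearly from $0$ to
$\lambda_e(1-\rho_e)$ and returns linearly to $0$. As in~\eqref{eq:w},
it follows that $\sum_e\av{y_e}=\Lambda\Gamma_0$. The input to link $e$
during $[1-s,1]$ is at most $\min\{(\mu_e+\omega_e)s,\lambda_e\}$, so
\begin{align*}
  y_e(1-s)&\ge\min\{\mu_es,\lambda_e\}
            -\min\{(\mu_e+\omega_e)s,\lambda_e\}\\
          &\ge-\min\{\rho_e\omega_e^+,\lambda_e\}.
\end{align*}
Hence $q_e=y_e+\min\{\rho_e\omega_e^+,\lambda_e\}$ defines a schedule,
which proves (b). When $\Omega=0$ this schedule is optimal, and
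Proposition~\ref{prop:upper} gives an explicit controller with
\begin{equation}
  D\le\frac{1-\bar\rho}{2}\,L+O\bigl(\sqrt{L\log L}\bigr).
\end{equation}

\subsection{Networks that Attain the Single-Link Limit}

For (c), it remains to show that one oversubscribed link makes
$\Gamma>\Gamma_0$. Since $\Gamma$ is an infimum over arbitrarily long
periods, we need an excess that is uniform over all schedules.

Let $\omega_o>0$. Since $Gd=\mathbf 1$, there is a link $e$ with
$d_e>0$ and $G_{oe}>0$. Let $U=\{j:G_{je}>0\}$. This set contains $o$
and every link upstream of any of its members.

In every state $x\in\{0,1\}^m$, some buffer in $U$ has positive drift.
Indeed, if all links in $U$ are on, buffer $o$ has drift $\omega_o$. If
some $j\in U$ is off, then $w_j'=\lambda_j>0$, and $w_j$ is a
nonnegative combination of buffers in $U$. As there are finitely many
states, there is a $\kappa>0$ with $\max_{j\in U}F_j(x)\ge\kappa$ for
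all $x$.

Put $q^*=\max_{j\in U}q_j$ and $\mu^*=\max_j\mu_j$. If no link switches
in $(s,t)$, then $q^*(t)\ge\kappa(t-s)$, and therefore
\[
  q^*(s)\le q^*(t)+\mu^*(t-s)\le(1+\mu^*/\kappa)\,q^*(t).
\]
Let $\delta=(1-\rho_e)/2$ and $J=64m$. Call $t$ \emph{calm} if
$(t-\delta,t)$ contains at most $J$ switching instants. Applying the
last two inequalities between consecutive switches shows that, for calm
$t$,
\[
  \kappa\delta\le(J+1)(1+\mu^*/\kappa)^J\,q^*(t).
\]
Hence $w_e(t)\ge c_0$ at all calm times, where $c_0>0$ depends only on
the network.

Now return to the gaps of $x_e$, whose total length is $2\delta\theta$.
If $\sum_ig_i^2>8\delta^2\theta$, then~\eqref{eq:work} gives
$\av{w_e}\ge2\lambda_e\delta$, which exceeds the
bound~\eqref{eq:wbound} by $\lambda_e\delta$.

Suppose instead that $\sum_ig_i^2\le8\delta^2\theta$. The gaps shorter
than $\delta$ have total length at most $\delta\theta$. For the other
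gaps, the intervals $(t_i-\delta,t_i)$ are disjoint modulo $\theta$. A
period has at most $2m\theta$ switches, so at most $\theta/32$ of these
$t_i$ are not calm. By the Cauchy--Schwarz inequality, their gaps have
total length at most $\delta\theta/2$. Thus the gaps that start at calm
times have total length at least $\delta\theta/2$.
By~\eqref{eq:work}, $\av{w_e}$ exceeds the bound~\eqref{eq:wbound} by
at least $c_0/4$.

In both cases the cost is at least
$\Gamma_0+d_e\min\{\lambda_e\delta,c_0/4\}/\Lambda$. This proves (c).

\subsection{Spanning Trees}

To prove (d), scale all rates so that $\mu_e=1$, which does not change
$\Gamma$. Choose a root. Every frame first climbs and then descends,
and either phase may be absent. Take $\theta=1$, give upward links the
window $[0,\rho_e)$, and give downward links the window $[1-\rho_e,1)$.
Again let $y(t)=\int_0^tF(x)$. Since $\sum_ey_e(t)\le\Lambda t$, we have
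$\sum_e\av{y_e}\le\Lambda/2$. We bound the constants that must be added
to make $y$ nonnegative.

A downward link $e$ has at most one downward predecessor. Let $r_e$ be
its mean input rate from all other sources. Its input during $[1-s,1]$
is at most $\min\{s+r_e,\rho_e\}$ and its output is $\min\{s,\rho_e\}$,
so $y_e\ge-r_e$. A frame starts descending at most once, so the $r_e$
add up to at most $\Lambda$.

An upward link $e$ has only upward predecessors $j$, and it is the only
upward successor of each. With sums taken over these predecessors,
$\sum_j\min\{t,\rho_j\}\ge\min\{t,\rho_e\}-a_e$. Therefore
\begin{align*}
  y_e(t)&\ge\sum_jp_{je}\min\{t,\rho_j\}-\min\{t,\rho_e\}\\
        &\ge-a_e-\sum_j(1-p_{je})\rho_j .
\end{align*}
The term $(1-p_{je})\rho_j$ is the rate at which frames stop climbing
after link $j$. So the constants for upward links add up to at most
$2\Lambda$. The resulting schedule costs at most $1/2+1+2$, which
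completes the proof of Theorem~\ref{th:gamma}.

\subsection{Comparison with Unsynchronized Coalescing}

We call a controller \emph{unsynchronized} if it has two properties.
\begin{enumerate}
\item[(U1)] Each link acts causally on the arrival times at its own
  buffer and on private randomness, independent across links.
\item[(U2)] For each $e$, the probability that link $e$ is active at
  time $t$ has a limit $\pi_e$ as $t\to\infty$.
\end{enumerate}
Timers, queue thresholds, their combinations and the adaptive
algorithms of~\cite{source} all satisfy (U1), even with different
parameters on different links. They satisfy (U2) whenever they converge
to a steady state. Clocked coalescing satisfies (U1) but not (U2). Let
$D^{\mathrm u}(\eps)$ be the infimum of $D$ over the unsynchronized
controllers that meet the budget $\eps$.

The butterfly with $n$ stages and radix $k$ has equal-speed links
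$(i,\zeta)$, with $1\le i\le n$ and $\zeta\in\{1,\dots,k\}^{n-1}$. For
$i<n$, link $(i,\zeta)$ sends each frame to one of the $k$ links
$(i+1,\zeta')$ whose label agrees with $\zeta$ outside digit $i$,
chosen uniformly. External traffic loads each first-stage link to
utilization $\rho$, and frames leave after stage $n$. All utilizations
equal $\rho$, so $\Gamma=(1-\rho)/2$. Define
\begin{equation}
  \beta=\frac{\E|X/k-\rho|}{2\rho(1-\rho)},\qquad
  X\sim\mathrm{Binomial}(k,\rho).
\end{equation}
For $k\ge2$ we have $\beta<1$ by the triangle inequality, which is
strict because the centered summands of $X$ can differ in sign. The
Cauchy--Schwarz inequality gives $\beta\le1/(2\sqrt{k\rho(1-\rho)})$.

\begin{theorem}
  \label{th:unsync}
  For every such butterfly with $k\ge2$,
  \begin{equation}
    \liminf_{\eps\to0}\frac{D^{\mathrm u}(\eps)}{D^*(\eps)}
    \ge1+(n-1)(1-\beta)^2 .
  \end{equation}
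\end{theorem}

\begin{IEEEproof}
  Take the frame time as the unit of time. Consider an unsynchronized
  controller that meets the budget with finite delay, so that
  $\rho\le\pi_j\le\rho+\eps$ for all $j$. Fix a link $e$ and a block as
  in Sect.~\ref{sec:bound}. The function $q=\hat q_e+\xi$ satisfies
  \[
    0\le q(t)\le Q_e(s+Lt)/L+2\xi,\qquad q'=r-\hat x_e .
  \]
  Here $r\equiv\rho$ at the first stage. At later stages, $r(t)$ is the
  fraction of the predecessors of $e$ that are active.

  For $h>0$ let $\psi=(h-q)^+$. On each gap of $\hat x_e$ we have
  $q'=r$, so $\int\psi r\le h^2/2$ there. On each window we have
  $q'=-(1-r)$, so $\int\psi(1-r)\le h^2/2$ there. On gaps and windows,
  respectively, multiply $\psi$ by the inequalities
  \[
    1\le\frac{r+(\rho-r)^+}{\rho},\qquad
    1\le\frac{1-r+(r-\rho)^+}{1-\rho}.
  \]
  Since $\psi\le h$ and there are at most $\nu_e+1$ gaps, we obtain
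  \begin{multline}
    \label{eq:psi}
    \int_0^K\psi\le\frac{(\nu_e+1)h^2}{2\rho(1-\rho)}\\
    +h\int_0^K\left(\frac{(\rho-r)^+}{\rho}
      +\frac{(r-\rho)^+}{1-\rho}\right).
  \end{multline}

  The predecessors of a link at stage $i+1$ differ in digit $i$, and
  each shares this digit with all links upstream of it. By (U1), their
  states depend on disjoint sets of external arrivals, routing
  decisions and private random variables, so they are independent. By
  (U2), as $T\to\infty$ the law of $kr(t)$ tends to that of a sum of
  independent Bernoulli variables with means $\pi_j$. The mean of the
  last integrand in~\eqref{eq:psi} thus tends to $\beta_e+O(\eps)$,
  where $\beta_e=0$ at the first stage and $\beta_e=\beta$ elsewhere.

  Let $\overline Q_e=\liminf_TT^{-1}\E\int_0^TQ_e$. From $q\ge h-\psi$,
  \eqref{eq:psi} and Lemma~\ref{lem:block},
  \[
    \frac{\overline Q_e}{L}\ge h(1-\beta_e)
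    -\frac{K+2}{K}\,\frac{h^2}{2\rho(1-\rho)}-o(1)
  \]
  as $L\to\infty$, uniformly over the controllers. Choose
  $h=\rho(1-\rho)(1-\beta_e)$, and let $L\to\infty$ and then
  $K\to\infty$. The right side tends to $\rho(1-\rho)(1-\beta_e)^2/2$.
  Each stage has $k^{n-1}$ links and $\Lambda=\rho k^{n-1}$, so
  \[
    \liminf_{\eps\to0}\frac{D^{\mathrm u}(\eps)}{L}
    \ge\frac{1-\rho}{2}\bigl(1+(n-1)(1-\beta)^2\bigr).
  \]
  Finally, $D^*(\eps)/L\to(1-\rho)/2$ by Theorems~\ref{th:limit}
  and~\ref{th:gamma}.
\end{IEEEproof}

For example, with $k=32$, $\rho=1/2$ and five stages, the limiting
ratio exceeds $3.7$. As $k\to\infty$ the bound tends to $n$.

\section{Recommendations}
\label{sec:recommend}

The proofs suggest simple rules for networks that fit our model and
have generous delay targets. If no link is oversubscribed, all links
should share one period and end their bursts together, with busier
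links waking up earlier. The target then need not be divided among the
hops. On a single-speed spanning tree, upward links should start their
bursts together and downward links should end theirs together. When
$\rho_{\min}^2\Omega$ is large, no sleep controller can stop the delay
from accumulating, and only a change of routing or of link speeds can
help.

These rules are asymptotic. Clocked coalescing keeps a reserve of order
$\sqrt{L\log L}$ frames at each link, with a constant that depends on
the network, so its gain appears only when a period spans many frame
times. We have not located the crossover, by analysis or by simulation.
In particular, we make no claim for the targets of a few tens of
microseconds considered in~\cite{source}.

\section{Conclusions}
\label{sec:conclusions}

We have determined the first-order tradeoff between energy overhead and
mean end-to-end delay in EEE networks with Poisson arrivals, fixed-size
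frames and Markovian routing, as the per-link overhead tends to zero.
Up to a factor that depends on the smallest utilization, its
coefficient is a single-link term plus the total oversubscription. The
single-link term is attained exactly when no link is oversubscribed. A
common clock and one local decision per round suffice to approach the
limit, whereas unsynchronized coalescers on butterflies miss it by a
factor that grows at least linearly with the number of stages.

Three questions remain open: the exact value of $\Gamma$ in general
oversubscribed networks, the true order of the second term in $D^*$,
and the limit for fixed routes when switches may reorder frames by
destination.

\end{document}
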